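# A Model-Free Voting Algorithm for Finding Small Pattern-Avoiding Biclusters with Continuous Random Background

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms that provably find an implanted bicluster are usually designed for one bicluster model. In an $n\times n$ matrix they usually need a bicluster of size about $\sqrt n$, as in the planted clique problem. We remove both restrictions for real-valued data of high precision. Our only structural assumption is that the bicluster avoids an order pattern: for some fixed $r$, some ordering of the entries of an $r\times r$ matrix never occurs in it. Additive, multiplicative, order-preserving and bounded-rank biclusters have this property, even after unknown monotone distortions of their rows. The background entries are independent, with unknown bounded densities. Before the background is drawn, any fixed fraction $\theta<1$ of each row and column of the bicluster may be replaced by arbitrary outliers, and the other entries may be moved by $n^{-\varepsilon}$. For every fixed $\varepsilon>0$, a polynomial-time voting algorithm that is not told the model finds a bicluster of size $n^{\varepsilon}$. With high probability, it reports no false row or column and misses only $O(1)$ true ones. More generally, for size $k\ge(\ln n)^5$ and deviations $\sigma$ below a small constant, it takes time $n^{O(\log n/\log\min\{k,1/\sigma\})}$. The main tool is a polynomial regularity theorem for pattern-avoiding matrices. For every nontrivial model defined by order alone, we also prove a matching lower bound for statistics built from few rows at a time, and give a reduction from the sparse planted biclique problem.

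**Key words:** bicluster, order-preserving submatrix, pattern avoidance, planted clique, polynomial-time algorithm, regularity lemma.

## 1. INTRODUCTION

A bicluster in a gene expression matrix is a set of genes that behave coherently under a set of conditions (Cheng and Church, 2000). Coherence has been given many meanings. The rows may be equal, differ by shifts, differ by scale factors, or merely rank the conditions in the same order. Each choice has its own algorithms (Madeira and Oliveira, 2004), although an experimenter seldom knows which choice fits the data.

Xiao et al. (2008) proved a recovery guarantee for the additive model. They implant a noisy $k\times k$ additive bicluster in a random $n\times m$ matrix over a fixed alphabet, and find it by voting against a reference row when $k=\Omega(\sqrt{n\log n})$. Their problem contains the planted clique problem, for which no polynomial-time algorithm is known at size $o(\sqrt n)$ (Alon et al., 1998). They handle real data by rounding, and leave open a treatment of small deviations in the values.

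This raises two questions. Does an algorithm need to know the model? Does the $\sqrt n$ barrier persist if the data are not rounded to a fixed alphabet? We show that the answer to both is no, provided that the deviations are polynomially small.

Let $A(I,J)$ be an $n\times m$ matrix, $n\ge m$, with entries $a_{i,j}\in[0,1]$. A *rectangle* is a set of cells $U\times V$, where $U$ is any set of rows and $V$ is any set of columns. We write $[N]=\{1,\dots,N\}$.

**Order patterns:** A *pattern* of size $r\ge2$ is an $r\times r$ matrix $\Pi$ whose entries are $1,\dots,r^2$. A real matrix $B$ *contains* $\Pi$ if it has distinct rows $i_1,\dots,i_r$ and distinct columns $j_1,\dots,j_r$, in any order, such that
$$b_{i_u,j_v}<b_{i_{u'},j_{v'}}\quad\text{whenever}\quad \Pi_{u,v}<\Pi_{u',v'}.$$
Otherwise $B$ *avoids* $\Pi$. We call $B$ *$r$-avoiding* if it avoids at least one pattern of size $r$.

Constant, additive and order-preserving biclusters avoid $\left(\begin{smallmatrix}1&2\\4&3\end{smallmatrix}\right)$. More generally, every model defined by a polynomial identity on submatrices of a fixed size avoids a pattern, even after monotone distortions of the rows (Proposition 9). Models that only ask for large entries do not avoid a pattern, and are not covered.

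**The probabilistic model:** The input is generated in two steps.

1. An adversary fixes a row set $I_B$ and a column set $J_B$, each of size at least $k$, and an $r$-avoiding matrix $B$ on $I_B\times J_B$ with entries in $[0,1]$. It also fixes the block $A(I_B,J_B)$. A cell of the block is *clean* if $|a_{i,j}-b_{i,j}|\le\sigma$, and is an *outlier* otherwise. In each row and each column of the block, the fraction of outliers is at most $\theta<1$.
2. The remaining entries are drawn independently. Each has its own density on $[0,1]$, bounded by $D\ge1$.

Throughout, $\Lambda=\min\{k,1/\sigma\}$, with $\Lambda=k$ when $\sigma=0$.

**The implanted bicluster problem:** Given $A$ and the bounds $r,\theta,D,k,\sigma$, find $I_B$ and $J_B$. The avoided pattern and the densities are unknown.

**Our results:** In this summary $r$, $\theta$ and $D$ are fixed.

- *Recovery* (Theorem 7). Let $k\ge(\ln n)^5$ and let $\sigma$ be below a small constant. With probability at least $1-3n^{-2}$, voting finds all but $O(1)$ rows and columns of the bicluster, and no others. It takes time $n^{O(\log n/\log\Lambda)}$, which is polynomial when $k\ge n^\varepsilon$ and $\sigma\le n^{-\varepsilon}$.
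- *Structure* (Theorem 3). Divide the real line into $L$ intervals. Every $r$-avoiding matrix can be cut into $L^{O(1)}$ rectangles so that most entries share their interval with a constant fraction of their rectangle. The constant does not depend on $L$.
- *Accuracy* (Section 4). With uniform background and random uniform outliers, at most $r-1$ rows and $r-1$ columns need be missed, which is optimal. In the order-preserving model of Ben-Dor et al. (2002), we obtain exact recovery in polynomial time at size $n^\varepsilon$.
- *Limits* (Section 5). For every nontrivial model defined by order alone and $k\le n^{1/4}$, a sum of local statistics needs terms involving $\Omega(\log n/\log\Lambda)$ rows. Under a sparse planted biclique hypothesis, polynomial time is impossible when $\Lambda=n^{o(1)}$.

These results do not give a polynomial-time algorithm below $\sqrt n$ for a fixed alphabet or for deviations of constant size.

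The closest work in bioinformatics is that of Xiao et al. and of Ben-Dor et al., who introduced implanted order-preserving submatrices and evaluated a heuristic for them. We know of no earlier polynomial-time guarantee for their model at size $n^\varepsilon$ in a square matrix. Exactly additive or low-rank blocks can be spotted by testing the defining identity, but an unknown distortion destroys that identity. Several reference rows or columns were used by Murali and Kasif (2003) and Lonardi et al. (2004). Once a dense rectangle in a polynomially sparse graph is known to exist, our search for it is in the spirit of Bhaskara et al. (2010).

For submatrices with independent, identically distributed entries, planted clique lower bounds were proved by Ma and Wu (2015) and Brennan et al. (2019). Rank-based tests were studied by Arias-Castro and Liu (2016). General implanted structures have been studied in binary data (Huleihel, 2022; Yu et al., 2024; Bangachev and Bresler, 2025), where the $\sqrt n$ barrier remains.

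Polynomial regularity lemmas are known for bounded VC dimension (Alon et al., 2007; Lovász and Szegedy, 2010). They do not apply here, since every binary matrix is $2$-avoiding. Theorem 3 is closer to two facts about permutations: the theorem of Marcus and Tardos (2004), and the theorem that pattern-avoiding permutons have atomic fibers (Garbe et al., 2024). Its proof borrows two techniques. One is the increment argument for weak regularity (Frieze and Kannan, 1999), in its entropy form (Tao, 2006). The other is prediction by counting shattered sets (Alon et al., 2021), adapted to many labels as in list learning (Charikar and Pabbaraju, 2023).

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 applies it to particular models, and Section 5 gives the lower bounds. Three secondary proofs are in the Appendix.

## 2. THE THREE-PHASE VOTING ALGORITHM

We use pattern avoidance through two observations. The first is immediate from the definition.

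**Observation 1.** *If $B$ is $r$-avoiding, then so are its transpose, its submatrices, and its image under any nondecreasing function.*

Suppose that the cells of a matrix are colored with $Q$ colors. A set of $r$ columns is *shattered* if the rows show all $Q^r$ color vectors on these columns.

**Observation 2.** *Divide the real line into $Q=r^2$ intervals, and color each cell of an $r$-avoiding matrix by the interval containing its entry. Then no $r$ columns are shattered.*

**Proof.** Number the intervals from left to right. If $r$ columns were shattered, each row of a pattern $\Pi$ would be the color vector of some row of the matrix. These $r$ rows would be distinct and would form a copy of $\Pi$. So the matrix would contain every pattern of size $r$. ■

**Bins and windows.** For an integer $L\ge 2$, divide $[0,1]$ into $L$ equal intervals, called *bins*. The $\ell$th *window* is $W_\ell=[(\ell-2)/L,(\ell+1)/L]$. If $\sigma\le1/L$, a clean cell with $b_{i,j}$ in bin $\ell$ has $a_{i,j}\in W_\ell$. A background entry lies in a given window with probability at most $3D/L$.

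The pigeonhole principle gives a window holding a $1/L$ fraction of the clean cells, which is no better than the background. We will show that on a suitable large rectangle, some window holds a fraction $p$ that is independent of $L$. The algorithm looks for such rectangles.

**Parameters.** With $K_0$ as in Theorem 3 below, put
$$\rho=\frac{1-\theta}{2},\qquad p=\frac{\rho^2}{32r^2},\qquad K=\Big\lceil K_0(r,\rho/4)+\log_2\frac4\rho\Big\rceil,\qquad \tau=\sqrt k .$$
We use a coarse and a fine resolution, each with its own number of reference rows:
$$L_0=\Big\lceil\max\{(16e/p)^4,\,(6e^3D)^2\}\Big\rceil,\qquad s_0=\Big\lceil\frac{16(K+1)}p\Big\rceil,$$
$$L_1=\Big\lfloor\min\{k^{1/(4K+4)},\,1/\sigma\}\Big\rfloor,\qquad s_1=\Big\lceil\frac{16}p\Big(1+\frac{\ln n}{\ln L_1}\Big)\Big\rceil .$$

**The vote.** Let $Y$ be a set of columns and $S=(i_1,\dots,i_s)$ a sequence of *reference rows*, with repetitions allowed. These rows select the columns
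$$Y(S,\ell)=\{j\in Y:\ a_{i_t,j}\in W_\ell\text{ for at least }ps/4\text{ values of }t\}.$$
The selected columns then vote for the other rows. Row $i$ receives
$$f_Y(i,S,\ell)=|\{j\in Y(S,\ell):a_{i,j}\in W_\ell\}|$$
votes. The procedure $\mathrm{Vote}(A,Y,L,s)$ tries every $S$ and every $\ell\in[L]$. It *elects* row $i$ if, for some $\ell$ and some $S$ not containing $i$,
$$f_Y(i,S,\ell)\ge\max\{\tau,\ |Y(S,\ell)|/\sqrt L\}.\tag{1}$$
Applied to the transpose $A^{T}$, it elects columns. It takes $O(Ln^{s+1}(n+s))$ time.

The first phase uses the fine resolution to find most columns of the bicluster. The other two phases use the coarse resolution to reduce the number of missed rows and columns to a constant (Figure 1).

```
Input:  An n × m matrix A(I, J) and the bounds r, θ, D, k, σ.
Output: A bicluster A(I1, J1).
1. First phase:   J0 = Vote(A^T, I,  L1, s1).
2. Second phase:  I1 = Vote(A,   J0, L0, s0).
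3. Third phase:   J1 = Vote(A^T, I1, L0, s0).
```

**FIG. 1.** The model-free voting algorithm.

## 3. ANALYSIS OF THE ALGORITHM

We first prove the structure theorem. We then show that a rectangle concentrated in one window gets one of its rows elected, and that background rows are not elected. Only this last step uses the randomness of the input. We need the following Chernoff bounds.

**Lemma 1 (Motwani and Raghavan, 1995).** *Let $X$ be a sum of independent $0/1$ variables with mean $\mu$. Then $\Pr(X\ge x)\le(e\mu/x)^x$ for every $x>0$, and $\Pr(X<\mu/2)\le e^{-\mu/8}$.*

The next lemma cuts a colored matrix into boundedly many rectangles and, on each, rules out one color with small total error.

**Lemma 2.** *Color $U\times V$ with $Q\ge2$ colors so that no $r$ columns are shattered, and let $N\ge2$. Then $U\times V$ can be partitioned into at most $Q^N$ rectangles, each labeled with a color, so that at most a fraction $Qr\ln N/N$ of the cells have the color that labels their rectangle.*

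**Proof.** Fix a sequence of columns $y_1,\dots,y_N$, with repetitions allowed. Say that $U'\subseteq U$ shatters $Z\subseteq[N]$ if the rows of $U'$ show all $Q^{|Z|}$ color vectors on $(y_z)_{z\in Z}$. Let $\mathrm{sh}(U')$ be the number of sets that $U'$ shatters. This function is monotone, and $\mathrm{sh}(\emptyset)=0$. For nonempty $U'$ we have $1\le \mathrm{sh}(U')\le N^r$, because shattered sets have fewer than $r$ elements.

Fix $t\in[N]$, and split $U'$ into parts $U'_1,\dots,U'_Q$ by the color in column $y_t$. We claim that
$$\sum_{c=1}^Q \mathrm{sh}(U'_c)\le(Q-1)\,\mathrm{sh}(U').\tag{2}$$
A set $Z$ shattered by some part does not contain $t$ and is shattered by $U'$. If at most $Q-1$ parts shatter it, it contributes at most $Q-1$ to the left side and exactly $Q-1$ to the right. If all $Q$ parts shatter it, then $U'$ also shatters $Z\cup\{t\}$, and these two sets contribute $2(Q-1)\ge Q$ to the right. This proves (2).

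For a row $i$ and $t\in[N+1]$, let $U_t(i)$ be the set of rows that have the same colors as $i$ in $y_1,\dots,y_{t-1}$. For $t\le N$, split $U_t(i)$ by the color in $y_t$, and let $c_t(i)$ be the first color whose part minimizes $\mathrm{sh}$. Call $t$ a *mistake* for $i$ if the cell $(i,y_t)$ has color $c_t(i)$. By (2), a mistake implies
$$\mathrm{sh}(U_{t+1}(i))\le(1-1/Q)\,\mathrm{sh}(U_t(i)).$$
The sequence $\mathrm{sh}(U_t(i))$ is nonincreasing and stays between $1$ and $N^r$. Hence each row has at most $Qr\ln N$ mistakes.

Now choose $i$, $t$ and $y_1,\dots,y_N$ independently and uniformly. The probability of a mistake is at most $Qr\ln N/N$. By averaging, we can fix $t$ and all $y_z$ with $z\ne t$ so that this bound holds for a uniform cell $(i,y_t)$.

The sets $U_t(i)$ now partition $U$ into at most $Q^{N-1}$ classes that do not depend on $y_t$. The color $c_t(i)$ depends only on the class of $i$ and on $y_t$. For each class, group the columns by this color, and use the color as the label. This gives the required rectangles. ■

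**Theorem 3.** *Let $r\ge2$, $0<\eta<1$ and $\alpha=\eta/(4r^2)$. There is a number $K_0=K_0(r,\eta)$, bounded by a polynomial in $r/\eta$, with the following property. Let $B$ be an $r$-avoiding matrix, and divide the real line into any $L\ge2$ intervals, called bins. Then the cells of $B$ can be partitioned into at most $L^{K_0}$ rectangles so that, for all but an $\eta$ fraction of the cells, the bin of the cell holds at least an $\alpha$ fraction of the entries of its rectangle.*

**Proof.** Put $Q=r^2$ and $N=\lceil(2Qr/\alpha)^2\rceil$, so that $Qr\ln N/N\le\alpha/2$. A bin is *light* in a rectangle if it holds less than an $\alpha$ fraction of the entries. A rectangle is *settled* if its light bins together hold at most an $\eta/2$ fraction.

*Splitting one rectangle.* Let $R$ be unsettled, and measure mass by the fraction of its cells. Its light bins have total mass greater than $2Q\alpha$. Scan the bins from left to right, closing a group as soon as its light bins have mass at least $\alpha$. Stop after $Q-1$ groups, and put the remaining bins in a last group. Each closed group has light mass less than $2\alpha$, so all $Q$ groups have mass at least $\alpha$.

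Color each cell of $R$ by its group. By Observations 1 and 2, Lemma 2 applies. It splits $R$ into at most $Q^N$ labeled rectangles.

For a uniform cell of $R$, let $X$ be its bin and $P$ the new rectangle containing it. Consider the event that the group of $X$ equals the label of $P$. It has probability at most $\alpha/2$. If $X$ and $P$ were independent with the same marginals, it would have probability at least $\alpha$. So the joint law is at total variation distance at least $\alpha/2$ from the product law. Pinsker's inequality, with entropy $H$ in natural units, gives
$$H(X)-H(X\mid P)\ge\alpha^2/2.\tag{3}$$

*Iterating.* Start with a single rectangle. As long as the unsettled rectangles cover more than an $\eta/2$ fraction of the cells, split all of them in one round. Consider the entropy of the bin of a uniform cell of $B$, conditioned on its rectangle. This is initially at most $\ln L$, and by (3) each round lowers it by at least $\eta\alpha^2/4$. There are therefore at most $4\ln L/(\eta\alpha^2)$ rounds.

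Each round multiplies the number of rectangles by at most $Q^N$. The final number is at most $L^{K_0}$, where
$$K_0=\frac{4N\ln Q}{\eta\alpha^2}.$$
At the end, unsettled rectangles cover at most an $\eta/2$ fraction of the cells. Light bins of settled rectangles cover at most another $\eta/2$. ■

Since the theorem covers almost all cells, the outliers cannot erase every concentrated rectangle.

**Lemma 4.** *Let $2\le L\le1/\sigma$, and let $I'\times J'$ be a nonempty rectangle of the block in which at least a $\rho$ fraction of the cells are clean. There are a window $W_\ell$ and sets $U\subseteq I'$ and $V\subseteq J'$ such that $|U|\ge L^{-K}|I'|$, $|V|\ge L^{-K}|J'|$, and at least $p|U||V|$ entries of $A(U,V)$ lie in $W_\ell$.*

**Proof.** Apply Theorem 3 to $B(I',J')$ with $\eta=\rho/4$ and the $L$ equal bins. Discard the cells whose bin is light in their rectangle. Also discard the rectangles with less than an $L^{-K}$ fraction of the cells, which together cover a fraction at most $L^{K_0-K}\le\rho/4$.

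The surviving clean cells form at least a $\rho/2$ fraction of $I'\times J'$, and hence of some surviving rectangle $U\times V$. They lie in at most $1/\alpha$ bins. So the clean cells of one bin $\ell$ form at least a fraction $\rho\alpha/2=p$ of $U\times V$, and their entries in $A$ lie in $W_\ell$. Finally, $|U||V|\ge L^{-K}|I'||J'|$ implies both size bounds. ■

**Lemma 5.** *Let $L\ge L_0$ and $V\subseteq Y$. Suppose that at least $p|U||V|$ entries of $A(U,V)$ lie in $W_\ell$, and that*
$$|U|\ge sL,\qquad |V|\ge\tau L,\qquad L^{ps/16-1}\ge|Y|/|V|.\tag{4}$$
*Then $\mathrm{Vote}(A,Y,L,s)$ elects a row of $U$.*

**Proof.** Put $\beta=L^{-1/2}$. For $j\in Y$, let $d_j$ be the fraction of rows $i\in U$ with $a_{i,j}\in W_\ell$. Call $j$ *rich* if $d_j\ge p/2$, and *poor* if $d_j<4\beta$. There are at least $p|V|/2$ rich columns. None of them is poor, since $L\ge(16e/p)^4$.

Choose the $s$ reference rows independently and uniformly from $U$. The last condition in (4) implies $ps\ge16$. By Lemma 1, a rich column is selected with probability at least $1-e^{-ps/16}\ge1/2$. A poor column is selected with probability at most
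$$(16e\beta/p)^{ps/4}\le L^{-ps/16}.$$
Let $h$ be the number of selected poor columns and $g$ the number of other selected columns. Then
$$E[g-h]\ge p|V|/4-|V|/L\ge p|V|/8.$$
Fix $S$ with $g-h\ge p|V|/8$.

Each of the $g$ columns has an entry in $W_\ell$ in at least $4\beta|U|-s\ge2\beta|U|$ rows of $U$ outside $S$. So one of those rows receives at least $2\beta g$ votes. We have
$$2\beta g\ge\beta(g+h)=\beta|Y(S,\ell)|,\qquad 2\beta g\ge\beta p|V|/4\ge|V|/L\ge\tau .$$
Thus (1) holds. ■

In the later phases, the set $Y$ depends on the input. The next lemma allows for this.

**Lemma 6.** *Let $L_0\le L\le n$ and $\tau\ge(s+4)\ln n$, and fix a column set $Y^*$. With probability at least $1-n^{-2}$, simultaneously for all $Y\subseteq Y^*$ with $|Y^*\setminus Y|\le\tau$, the procedure $\mathrm{Vote}(A,Y,L,s)$ elects only rows of $I_B$.*

**Proof.** Fix $i\notin I_B$, a sequence $S$ not containing $i$, and $\ell$. Condition on all rows except $i$. This determines $y=|Y^*(S,\ell)|$. The count $f_{Y^*}(i,S,\ell)$ is then a sum of independent indicators with mean at most $3Dy/L$. For $x=\frac12\max\{\tau,y/\sqrt L\}$, Lemma 1 gives
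$$\Pr\big(f_{Y^*}(i,S,\ell)\ge x\big)\le(6eD/\sqrt L)^x\le e^{-2x}\le e^{-\tau}.\tag{5}$$
There are at most $n^{s+2}$ triples $(i,S,\ell)$. With probability at least $1-n^{-2}$, none of these events occurs.

Suppose that (1) holds for one of these triples and an admissible $Y$. Then
$$y/\sqrt L\le|Y(S,\ell)|/\sqrt L+\tau\le2f_Y(i,S,\ell).$$
It follows that $f_{Y^*}(i,S,\ell)\ge f_Y(i,S,\ell)\ge x$, which has been excluded. ■

Lemmas 4–6 hold equally for $A^T$. We can now prove the main result, in which $D$ may grow with $n$.

**Theorem 7.** *Fix $r\ge2$ and $0\le\theta<1$. There is a constant $C$, bounded by a polynomial in $r/(1-\theta)$, such that the following holds in the probabilistic model for all sufficiently large $n$. Suppose that*
$$k\ge(\ln n)^5\qquad\text{and}\qquad\Lambda=\min\{k,1/\sigma\}\ge(2D)^C .$$
*Then the algorithm of Figure 1 runs in time $n^{C\log n/\log\Lambda}$. With probability at least $1-3n^{-2}$, it returns $I_1\subseteq I_B$ and $J_1\subseteq J_B$ with*
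$$|I_B\setminus I_1|\le(2D)^C,\qquad |J_B\setminus J_1|\le(2D)^C .$$

**Proof.** The numbers $K$ and $1/p$ are polynomially bounded in $r/(1-\theta)$. So we can choose such a $C$ for which $L_0^{4K+4}$ and $s_0L_0^{K+1}$ are at most $(2D)^C$ for every $D\ge1$. Then
$$L_0\le L_1\le1/\sigma,\qquad L_1^{K+1}\le k^{1/4}.$$
Since $L_1^2\ge\Lambda^{1/(4K+4)}$ and $\Lambda\le n$, both $s_0$ and $s_1$ are $O((K/p)\log n/\log\Lambda)$. This gives the running time, after enlarging $C$. It also shows that, for large $n$ and $s\in\{s_0,s_1\}$, we have $s\le k^{1/4}$ and $\tau\ge(s+4)\ln n$.

Apply Lemma 6 to the three phases, with $Y^*=I$, $Y^*=J_B$ and $Y^*=I_B$, respectively. All three conclusions hold with probability at least $1-3n^{-2}$. We assume them from now on, and the rest of the proof is deterministic.

*First phase.* We have $J_0\subseteq J_B$. Suppose that $M=J_B\setminus J_0$ has at least $\tau$ elements. Apply Lemma 4 to the rectangle $M\times I_B$ of $A^T$, with $L=L_1$. It gives $U\subseteq M$ and $V\subseteq I_B$ with
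$$|U|\ge\tau L_1^{-K}\ge s_1L_1,\qquad |V|\ge kL_1^{-K}\ge\tau L_1 .$$
Also, $L_1^{ps_1/16-1}\ge n$. By Lemma 5, a member of $M$ is elected, which is a contradiction. Hence $|J_B\setminus J_0|<\tau$.

*Second phase.* Lemma 6 now gives $I_1\subseteq I_B$. Suppose that $M=I_B\setminus I_1$ has at least $s_0L_0^{K+1}$ elements. Each row of $M$ has at least $(1-\theta)|J_B|-\tau\ge\rho|J_0|$ clean cells in $J_0$. Apply Lemma 4 to $M\times J_0$, with $L=L_0$. Since $|J_0|\ge k^{3/4}$, we obtain
$$|U|\ge s_0L_0,\qquad |V|\ge L_0^{-K}|J_0|\ge\tau L_0,\qquad L_0^{ps_0/16-1}\ge L_0^K\ge|J_0|/|V| .$$
Lemma 5 again elects a member of $M$, a contradiction. Hence $|I_B\setminus I_1|<s_0L_0^{K+1}\le\tau$.

*Third phase.* The same argument, transposed and with $I_1$ in place of $J_0$, gives $J_1\subseteq J_B$ and $|J_B\setminus J_1|<s_0L_0^{K+1}$. ■

**Corollary 8.** *Fix $r$, $\theta<1$, $D$ and $\varepsilon>0$. If $k\ge n^\varepsilon$ and $\sigma\le n^{-\varepsilon}$, the algorithm runs in time $n^{O(1/\varepsilon)}$. For large $n$, with probability at least $1-3n^{-2}$, it returns all but $O(1)$ rows and columns of the bicluster and no others.*

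## 4. APPLICATIONS OF THE VOTING ALGORITHM

**Models given by an identity.** Any fixed algebraic relation among the entries forces a missing pattern.

**Proposition 9.** *Let $\Phi$ be a nonzero real polynomial of degree at most $\Delta\ge1$ in the entries of a $d\times d$ matrix. Suppose that $\Phi$ vanishes on every $d\times d$ submatrix of $X=(x_{i,j})$, with rows and columns taken in any order. Let $b_{i,j}=\varphi_i(x_{i,j})$, where each $\varphi_i$ is nondecreasing. Then $B$ is $r$-avoiding for some $r$ depending only on $d$ and $\Delta$.*

**Proof.** See the Appendix. ■

Taking $\Phi=\det$ covers all matrices of bounded rank. These include multiplicative biclusters and biclusters whose rows differ by both a shift and a scale factor. The functions $\varphi_i$ may represent an unknown response curve for each gene.

**Gaussian and integer data.** Suppose that the background entries are independent Gaussians with unit variance and unknown bounded means. The map $x\mapsto1/(1+e^{-x})$ gives them bounded densities on $[0,1]$. It preserves avoidance and does not increase deviations, so Theorem 7 applies.

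For integer data in $\{0,\dots,L-1\}$ with uniform background, add an independent uniform number in $[0,1]$ to each entry and divide by $L$. This gives $D=1$ and $\sigma=1/L$. Thus Corollary 8 covers the model of Xiao et al. when $L\ge n^\varepsilon$, with any $r$-avoiding bicluster in place of an additive one. Their outliers occur independently at rate $\theta$, and so satisfy our condition with the bound $(1+\theta)/2$ with high probability.

**Order-preserving submatrices.** In the model of Ben-Dor et al. (2002), each row is an independent uniform ranking of the columns. In the rows of $I_B$, the ranks in the columns $J_B$ are then rearranged to increase along a common hidden order.

**Corollary 10.** *Fix $\varepsilon>0$. If $|I_B|,|J_B|\ge n^\varepsilon$ in this model, then $I_B$, $J_B$ and the hidden order can be found exactly in time $n^{O(1/\varepsilon)}$, with probability $1-o(1)$.*

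**Proof.** In each row, replace the ranks by the order statistics of $m$ fresh uniform variables. The result is distributed as a uniform matrix whose block has been sorted within each row. The background is independent of the block, and the block is $2$-avoiding. Corollary 8 gives $I_1$ and $J_1$, each missing $O(1)$ elements.

Any row of $I_1$ reveals the hidden order on $J_1$. Accept every row with that order. There are $n^{O(1)}$ possibilities for $J_1$, so the probability of accepting a background row is at most $n^{O(1)}/\lfloor n^\varepsilon/2\rfloor!=o(1)$. This finds $I_B$.

Let $j_0$ be a median column of $J_1$. With probability $1-o(1)$, every column within $O(1)$ places of the median of $J_B$ has all its block entries in $[1/3,2/3]$. Accept a column if it compares with $j_0$ in the same way in every row of $I_B$. All columns of $J_B$ pass. By a union bound over pairs of columns, some other column passes with probability at most $2n^2(2/3)^{|I_B|}+o(1)$. Any row of $I_B$ then gives the order. ■

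**The number of missed rows.** Exact recovery is impossible for general $r$-avoiding biclusters. A constant matrix with $r-1$ arbitrary rows appended avoids every pattern of size $r$. If these rows are drawn like the background, they cannot be identified. Under the random noise of Xiao et al., nothing more need be lost.

**Proposition 11.** *Fix $r$ and $\theta<1$, and let the background be uniform. Let the block be obtained from a fixed matrix $B^*$, within $\sigma$ of $B$ in every entry, by replacing each entry independently with probability $\theta$ by a uniform number. Suppose that $k\ge(\ln n)^5$ and that $\sigma$ is below a constant depending on $r$ and $\theta$. Then, in time $n^{O(\log n/\log\Lambda)}$ and with probability $1-o(1)$, one can find subsets of $I_B$ and $J_B$ that each miss at most $r-1$ elements.*

**Proof.** See the Appendix. ■

**Multiple and overlapping biclusters.** Suppose that several blocks each satisfy the hypotheses of Theorem 7, with overwritten entries counted as outliers. Lemmas 4 and 5 apply to each block separately. Lemma 6 applies to every column that meets no block. Hence, with probability at least $1-n^{-2}$, the first phase returns all but $\sqrt k$ columns of each block and no background column. It does not separate the blocks from one another.

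## 5. LOWER BOUNDS

An *ordinal model* $\mathcal C$ is a family of real matrices with distinct entries that is closed under taking submatrices, permuting rows and columns, and applying a strictly increasing function to the entries. It is *nontrivial* if it has square members of every size but omits some matrix with distinct entries. All members of a nontrivial model avoid a common pattern, so Theorem 7 applies to them.

The *planted biclique problem* $\mathrm{PB}(n,k,q)$ asks us to distinguish two distributions on $n\times n$ binary matrices. In the null case, the entries are independent and equal $1$ with probability $q$. In the planted case, a uniformly chosen $k\times k$ submatrix is then filled with ones. Let $\mathbf P_0$ be the law of an $n\times n$ matrix with independent uniform entries in $[0,1]$.

**Theorem 12.** *Let $\mathcal C$ be a nontrivial ordinal model, let $2\le k\le n^{1/4}$ and $0\le\sigma\le1/2$, and put $q=\max\{\sigma,k^{-6}\}$. There is a law $\mathbf P_1$ on matrices with a $k\times k$ block and an independent uniform background, with the following properties.*

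1. *With probability at least $1-1/k$, the block is within $\sigma$ of a member of $\mathcal C$ in every entry.*
2. *A randomized polynomial-time map sends the null and planted cases of $\mathrm{PB}(n,k,q)$ to $\mathbf P_0$ and $\mathbf P_1$, with the block in the position of the biclique.*
3. *Let $s\le\ln n/(12\ln\Lambda)$. If $F$ is a sum of square-integrable functions, each depending on at most $s$ rows, then*
$$|E_1F-E_0F|\le3n^{-1/4}\sqrt{\mathrm{Var}_0F}.\tag{6}$$
*The same holds with columns in place of rows. If $k\le s$, then (6) holds for every square-integrable $F$.*

**Proof.** We assign to each cell an interval $R_{i,j}$ of length $q$. If $q=\sigma$, let $R_{i,j}=(0,\sigma)$.

Otherwise, take a $k^3\times k^3$ member $T$ of $\mathcal C$ with entries $1,\dots,k^6$. It can be chosen explicitly. Fishburn and Graham (1993) showed that every sufficiently large square matrix with distinct entries has a lexicographically ordered submatrix of any prescribed size, up to reversals and transposition. So $\mathcal C$ contains the lexicographic matrices of all sizes, or all their transposes. Give the rows and columns independent uniform types $x_i,y_j\in[k^3]$, and let
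$$R_{i,j}=\big((T_{x_i,y_j}-1)q,\ T_{x_i,y_j}\,q\big).$$

Given a binary matrix $G$, draw $a_{i,j}$ uniformly from $R_{i,j}$ if $G_{i,j}=1$, and uniformly from $[0,1]\setminus R_{i,j}$ otherwise. Whatever the types are, the unplanted entries become independent and uniform. Define $\mathbf P_1$ as the image of the planted case. This proves (2).

If $q=\sigma$, the block is within $\sigma$ of any member of $\mathcal C$ rescaled into $(0,\sigma)$. Otherwise, with probability at least $1-2\binom k2/k^3$, the planted rows have distinct types and so do the planted columns. The block is then ordered like a submatrix of $T$. This proves (1).

For (3), condition on the types. For a column set $V$, put
$$Z_{i,V}=\prod_{j\in V}\frac{\mathbf 1[a_{i,j}\in R_{i,j}]}q .$$
The likelihood ratio is the average of $\prod_{i\in U}Z_{i,V}$ over independent uniform $k$-sets $U$ and $V$. It equals $\sum_S Z_S$, where $S$ ranges over row sets and
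$$Z_S=\Pr(S\subseteq U)\;E_V\prod_{i\in S}(Z_{i,V}-1).$$
Under $\mathbf P_0$, the function $Z_S$ has mean zero in each row of $S$ separately. So the $Z_S$ are orthogonal, and $Z_S$ is orthogonal to $F$ when $|S|>s$. Moreover, $Z_S=0$ when $|S|>k$.

We have $E_0[(Z_{i,V}-1)(Z_{i,V'}-1)]=q^{-|V\cap V'|}-1$. Put $z=q^{-s}\le\Lambda^{6s}\le\sqrt n$. For independent uniform $k$-sets $V$ and $V'$, expanding over the subsets of $V\cap V'$ gives
$$E\,z^{|V\cap V'|}\le\sum_{t=0}^k\binom kt(z-1)^t(k/n)^t\le e^{zk^2/n}\le e .$$
Therefore
$$\sum_{1\le|S|\le s}E_0Z_S^2\le e\sum_{t\ge1}\binom nt(k/n)^{2t}\le e\,(e^{k^2/n}-1)\le9n^{-1/2}.$$
The Cauchy–Schwarz inequality gives (6) for fixed types, and we then average over the types. The argument for columns is identical. ■

Under the hypotheses of Theorem 7, part (3) is tight up to a constant factor. Let $F$ count the triples satisfying (1) in the first phase. It is a sum of functions of $s_1+1=O(\log n/\log\Lambda)$ columns each. It is at least $1$ with probability $1-o(1)$ under $\mathbf P_1$, whereas (5) gives $E_0F^2\le n^{2s_1+4}e^{-\tau}=o(1)$.

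For unrestricted algorithms, we need an unproved assumption.

**Sparse planted biclique hypothesis:** *If $k\le n^{1/4}$ and $n^{-o(1)}\le q\le1/2$, no polynomial-time algorithm solves $\mathrm{PB}(n,k,q)$ with error probability $o(1)$.*

For constant $q$, this is a case of the bipartite planted clique conjecture (Brennan and Bresler, 2020). Allowing $q\to0$ makes it a stronger assumption in that respect.

Let $(\ln n)^5\le k\le n^{1/4}$. With high probability, the null case has no all-ones submatrix with both sides at least $k/2$. By Theorem 12, an algorithm that recovers half of the rows and columns of the bicluster therefore solves $\mathrm{PB}(n,k,q)$. Under the hypothesis, all nontrivial ordinal models thus behave alike in this range: recovery takes polynomial time when $\Lambda=n^{\Omega(1)}$, and does not when $\Lambda=n^{o(1)}$.

The structure theorem also determines the order of the smallest size detectable in unlimited time.

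**Corollary 13.** *For each pattern $\Pi$ there is $c>0$ such that, for large $k$, a uniform $k\times k$ matrix avoids $\Pi$ with probability at most $k^{-ck^2}$. Consequently, for every nontrivial ordinal model with uniform background and $\sigma=\theta=0$, exhaustive search detects the block when $k\ge C'\ln n/\ln\ln n$, where $C'$ depends on the model. For $k\le\ln n/(12\ln\ln n)$, the laws $\mathbf P_1$ and $\mathbf P_0$ have total variation distance $o(1)$.*

**Proof.** See the Appendix. ■

## 6. CONCLUSION

One missing order pattern forces the entries of a real matrix to concentrate, on polynomially large rectangles, in polynomially short intervals. Against an independent background with bounded densities, voting finds this concentration without knowing the model. Biclusters of size $n^\varepsilon$ with polynomially small deviations can therefore be recovered in polynomial time, up to a constant number of rows and columns.

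The exponent of the running time is far too large for practical use, and we report no experiments. It would be useful to determine the best exponent $K_0$ in Theorem 3. Other open problems are to separate overlapping biclusters without a model, and to derive the hardness of size $n^{o(1)}$ from the planted clique conjecture at density $1/2$.

## 7. APPENDIX: THE DEFERRED PROOFS

**Proof of Proposition 9.** We use the following bound of Basu et al. (2005). Let $\mathcal V\subseteq\mathbb R^N$ be a real variety of dimension $h$, defined by polynomials of degree at most $\Delta$. Then $t$ polynomials of degree at most $\Delta$ take at most
$$\sum_{j=0}^{h}\binom tj4^j\,\Delta(2\Delta-1)^{N-1}$$
sign vectors on $\mathcal V$.

Let $\mathcal V$ consist of the $r\times r$ matrices on which $\Phi$ vanishes for every ordered choice of $d$ rows and $d$ columns. We may assume it is nonempty. Let $h$ be its dimension. At a smooth point of an $h$-dimensional piece, the tangent space projects isomorphically onto some $h$ coordinates. The projection of $\mathcal V$ onto these coordinates therefore has nonempty interior.

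These $h$ cells cannot include a $d\times d$ submatrix, since $\Phi$ would then vanish on an open set. A subset of $[r]^2$ containing no $d\times d$ rectangle has $O_d(r^{2-1/d})$ cells (Kővári et al., 1954). Hence $h=O_d(r^{2-1/d})$.

Apply the bound, with $N=r^2$, to the at most $r^3$ differences of two entries in the same row. They take $2^{O(r^2)}$ sign vectors on $\mathcal V$, where the constant depends only on $d$ and $\Delta$. There are $(r!)^r$ ways to order every row strictly. For large $r$, one of them does not occur on $\mathcal V$. Let $\Pi$ be a pattern whose rows have these orders.

Since $\varphi_i(x)<\varphi_i(x')$ implies $x<x'$, a copy of $\Pi$ in $B$ would give a submatrix of $X$ with the same row orders. That submatrix lies in $\mathcal V$, a contradiction. ■

**Proof of Proposition 11.** With probability $1-o(1)$, every row and column of the block has an outlier fraction of at most $(1+\theta)/2$. Theorem 7, with this bound, gives $J_1\subseteq J_B$ missing $O(1)$ columns. We describe the recovery of the rows; the columns are treated symmetrically.

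Put $Q=r^2$ and $\lambda=1/(2Q)$, and assume $\sigma\le1/(4Q)$. Divide $[0,1]$ into $Q$ equal intervals, and let $M_c$ be the open middle half of the $c$th. For a nonempty set $S$ of at most $r$ rows and a map $c:S\to[Q]$, define
$$\Psi(S,c)=\frac1{|J_B|}\sum_{j\in J_B}\prod_{i\in S}\big(\mathbf 1[a_{i,j}\in M_{c(i)}]-\lambda\big).$$
Averaging over $J_1$ instead changes this by $O(1/k)$. The terms are independent and lie in $[-1,1]$. By Hoeffding's inequality, with probability $1-o(1)$ all $O(n^r)$ of these statistics are within $o(1)$ of their means.

If $S\not\subseteq I_B$, the mean is zero. If $S\subseteq I_B$, it is $(1-\theta)^{|S|}\Psi^*(S,c)$, where $\Psi^*$ is the same statistic computed from $B^*$.

Take any distinct rows $i_1,\dots,i_r\in I_B$, and let $\Pi$ be a pattern avoided by $B$. Suppose that for every $v\in[r]$ there were a column $j_v$ with $b^*_{i_u,j_v}\in M_{\Pi_{u,v}}$ for all $u$. These columns would be distinct, and the corresponding entries of $B$ would form a copy of $\Pi$. So for some $v$ no such column exists.

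Set $c(i_u)=\Pi_{u,v}$. The product $\prod_u\mathbf 1[b^*_{i_u,j}\in M_{c(i_u)}]$ is zero for every $j\in J_B$. Expanding it and averaging over $j$ gives
$$0=\lambda^r+\sum_{\emptyset\ne S\subseteq\{i_1,\dots,i_r\}}\lambda^{r-|S|}\,\Psi^*(S,c|_S).$$
Hence $|\Psi^*(S,c|_S)|\ge(\lambda/2)^r$ for some such $S$.

Output the union of all sets $S$ for which some statistic, computed on $J_1$, has absolute value at least $\frac12((1-\theta)\lambda/2)^r$. This union lies in $I_B$ and meets every $r$-element subset of $I_B$. It therefore misses at most $r-1$ rows. ■

**Proof of Corollary 13.** Apply Theorem 3 with $\eta=1/2$ and $L=\lfloor k^{1/K_0}\rfloor$ equal bins. A matrix avoiding $\Pi$ has a partition into at most $k$ rectangles, each with a list of $1/\alpha=8r^2$ bins, such that at least half of the cells have their entry in a listed bin. Repetitions are allowed in the lists.

There are at most $4^{k^2}$ partitions, $L^{k/\alpha}$ choices of lists, and $2^{k^2}$ choices of the covered cells. For large $k$, the probability of avoiding $\Pi$ is therefore at most
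$$8^{k^2}L^{k/\alpha}(\alpha L)^{-k^2/2}\le k^{-k^2/(3K_0)}.$$

An $n\times n$ matrix has at most $n^{2k}$ submatrices of size $k\times k$. If $k\ln k\ge9K_0\ln n$, then with probability $1-o(1)$ none of them avoids $\Pi$ under $\mathbf P_0$. Searching for one that does is thus a valid test. The last assertion is Theorem 12(3), with $s=k$ and $F$ the indicator of an arbitrary event. ■
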